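\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{A first-order scheme for the quantile hedging problem\\ with a convex driver and a transversal payoff}
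\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate at which the quantile hedging price can be computed in a Black--Scholes market with several assets and non-linear wealth dynamics. The driver is convex, Lipschitz, non-increasing in wealth, and independent of time and of the asset prices. It may have kinks, as with different borrowing and lending rates. We analyse an explicit trinomial scheme for the Legendre transform of the price, which needs no truncation of the controls. With time step $h$ and mesh $h^{3/2}$ in the dual variable, the error is $O(h^{1/2})$ for every bounded Lipschitz payoff, uniformly in the probability of success. It is $O(h)$ if the payoff is also the positive part of a difference of semiconvex functions and satisfies an explicit transversality condition. This covers basket puts under two interest rates when the total Merton weight at the borrowing rate is positive. Neither order can be improved for this scheme, and without transversality the order can be $1/2$ for a smooth payoff.
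\end{abstract}

\section{Introduction}

The quantile hedging price of a European claim is the smallest capital from which the claim can be covered with a prescribed probability $p$, the terminal wealth being non-negative. F\"ollmer and Leukert \cite{FL99} computed it in linear complete markets. It was later described through a stochastic target problem \cite{BET09} and, in non-linear markets, through a Backward Stochastic Differential Equation (BSDE) with weak terminal condition \cite{BER15}. This paper is about the accuracy with which it can be computed when the market is non-linear.

A convergent method for such markets is due to B\'en\'ezet, Chassagneux and Reisinger \cite{BCR}. They bound the volatility of the conditional probability of success, freeze it on each time step, and solve the resulting equations by finite differences. They leave error estimates open, and they report that the blow-up of the optimal control near maturity makes the computation expensive. For \emph{linear} diffusion markets, B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP} recently proved that the first two steps converge with any order below $1/8$.

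Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$. As in the fully discrete part of \cite{BCR}, the log-prices are Brownian motions with drift, so that the claim can be written $g(W_T)$. We allow any dimension $d$. The wealth satisfies
\[
\ud Y_s=-f(Y_s,Z_s)\ud s+Z_s\cdot\ud W_s,
\]
and $\cE_t[\cdot]$ denotes the value at time $t$ of the BSDE with driver $f$ and maturity $T$. With $X_s=x+W_s-W_t$, the quantile hedging price is
\begin{equation}\label{eq:v}
v(t,x,p)=\inf\big\{\cE_t[g(X_T)P]:\ 0\le P\le1,\ \E[P]=p\big\},
\end{equation}
where $P$ is measurable with respect to the increments of $W$ on $[t,T]$; see \cite{BER15} and \cite[Section 2]{BCY}. We write $v(p)=v(0,0,p)$.

\begin{Example}\label{ex:rates}
The assets have mean returns $b\in\R^d$ and an invertible volatility matrix $\sigma$. Cash is lent at rate $r\ge0$ and borrowed at rate $R\ge r$. Then
\[
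f(y,z)=\max_{r\le\varrho\le R}\big\{-\varrho y-z\cdot\sigma^{-1}(b-\varrho\1)\big\}.
\]
\end{Example}

We assume that $f$ is convex and proceed as follows.
\begin{enumerate}
\item Replace $v$ by its Legendre transform in $p$, which is the value of a control problem with bounded controls and no state constraint.
\item Approximate this problem on a trinomial lattice with time step $h$.
\item Invert the transform.
\end{enumerate}
The first step is classical \cite{SC99,BER15}, and it was used numerically for linear markets in \cite{BBC16}. It is set aside in \cite{BCR}, because it requires convexity and leads to a fully non-linear equation. That equation is indeed degenerate, and its terminal condition has a kink for every non-zero payoff. For such Bellman equations, the estimates derived from Krylov's method \cite{K00,BJ07} give order $1/4$ in $h$ \cite{DJ13,JPR19}. High-order quadrature brings one of the two bounds close to $1/2$ \cite{PR20}. The exponent $1/4$ also appears, up to logarithms, for binomial approximations of shortfall risk \cite{DK08}.

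Our main result, Theorem \ref{th:main}, gives order $1/2$ for all bounded Lipschitz payoffs, uniformly in $p\in[0,1]$. It gives \emph{order one} when $g=G^+$, where $G$ is a difference of semiconvex functions, under a transversality condition. Roughly, this condition asks that $\nabla G+G\lambda$ stay away from zero near $\{G\ge0\}$, for every slope $\lambda$ of $f$ in $z$. No differentiability of $f$ is needed. For a put on one asset in Example \ref{ex:rates}, the condition holds when $b>R$.

The proof has two ingredients. The first is a non-concentration estimate: under transversality, an optimally controlled dual process ends within distance $r$ of the kink with probability $O(r)$. Non-degeneracy alone does not give such a bound for controlled martingales; compare \cite{AZ16}. We derive it from optimality and from the Lipschitz dependence of the price on the maturity. The second ingredient is a space-time kernel of width $\sqrt h$ which turns supersolutions of the equation into supersolutions of the scheme, and conversely, with a negligible remainder. Averaging supersolutions is Krylov's idea. Here the truncation error is absorbed in a positive kernel, so that no bound on high derivatives is needed.

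To our knowledge, no published work gives an error estimate for quantile hedging in a non-linear market. Our estimates do not concern the scheme of \cite{BCR}. They also do not cover the non-convex or state-dependent drivers allowed there.

Section \ref{se:dual} studies the stability of the dual problem. Section \ref{se:scheme} defines the scheme and proves the error bounds. Section \ref{se:ex} treats Example \ref{ex:rates} and shows that the orders are exact. The construction of the kernel and two background results are in the appendix.

\paragraph{Notations}
We write $\xi=(x,\ell)\in\R^d\times\R$, $\eta=(t,\xi)$ and $\|\eta\|=|t|^{1/2}+|\xi|$. A finite measure or integrable function $K$ on $\R^{d+2}$ acts on bounded functions by $KU(\eta)=\int U(\eta+\eta')K(\mathrm d\eta')$. These operators commute. For a function $F$ on a Euclidean space, we set
\begin{gather*}
D_F(\xi,r)=\inf_{\alpha\text{ affine}}\ \sup_{|z|\le r}|F(\xi+z)-\alpha(z)|,\\
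\square_zF(\xi)=F(\xi+z)+F(\xi-z)-2F(\xi).
\end{gather*}
Conditional expectation given $\cF_s$ is denoted by $\E_s$.

\section{Stability of the dual problem}\label{se:dual}

The following assumption is in force throughout.

\begin{itemize}
\item[(H)] The driver $f:\R\times\R^d\to\R$ is convex, $L$-Lipschitz and non-increasing in $y$, and $f(0,0)=0$. The payoff $g:\R^d\to[0,L]$ is $L$-Lipschitz.
\end{itemize}

\subsection{The dual control problem}

For $a=(\beta,\lambda)\in\R\times\R^d$, let
\[
c(a)=\sup_{y,z}\{\beta y+\lambda\cdot z-f(y,z)\},\qquad A=\{c<\infty\}.
\]
The set $A$ is convex and contained in $\{\beta\le0,\ |a|\le L\}$. We have $c\ge0$, and $c(a_0)=0$ for a subgradient $a_0$ of $f$ at the origin, which we fix.

A control is a progressively measurable process $a$ with values in $A$. Given a starting point $(t,\xi)$, set
\[
\Gamma_s=\exp\Big(\int_t^s\lambda_r\cdot\ud W_r+\int_t^s(\beta_r-\tfrac12|\lambda_r|^2)\ud r\Big),\qquad \Xi_s=(X_s,\ell+\log\Gamma_s).
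\]
The process $\Gamma$ is a supermartingale. With $\psi(x,\ell)=\min(g(x),e^{-\ell})$, define
\[
J(t,\xi,a)=\E\Big[\Gamma_T\psi(\Xi_T)-\int_t^T\Gamma_sc(a_s)\ud s\Big],\qquad u(t,\xi)=\sup_aJ(t,\xi,a),
\]
and $\gap(a)=u(t,\xi)-J(t,\xi,a)$. The functions $u$ and $v$ depend on $t$ only through $T-t$, so they are defined for negative $t$ as well. We set $u(t,\cdot)=\psi$ for $t\ge T$. Clearly $0\le u\le L$, and $u(t,\cdot)$ has the Lipschitz constant of $\psi$. We shall use the two regions
\[
\cN=\{|t|\le T/4,\ |x|\le2,\ \ell\in\R\},\qquad \cN'=\{|t|\le T/8,\ |x|\le1,\ \ell\in\R\}.
\]
The next two lemmata are standard. Their proofs are recalled in the appendix.

\begin{Lemma}\label{le:dual}
For $t<T$,
\begin{align*}
u(t,x,\ell)&=\min_{p\in[0,1]}\{v(t,x,p)+(1-p)e^{-\ell}\},\\
v(t,x,p)&=\sup_{\ell\in\R}\{u(t,x,\ell)-(1-p)e^{-\ell}\}.
\end{align*}
On each compact interval of $(-\infty,T)$, the function $u$ is Lipschitz in $t$, with a constant depending only on $d,L,T$ and the interval.
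\end{Lemma}

\begin{Lemma}\label{le:gauss}
For every starting point in $\cN$, every control, every $s\in[T/2,T]$ and every Borel function $F\ge0$,
\[
\E[\Gamma_sF(X_s)]\le C(d,L,T)\int F(x)e^{-|x|^2/3T}\ud x.
\]
\end{Lemma}

For a constant control $a$, put $\zeta_s=\lambda\cdot W_s+(\beta-|\lambda|^2/2)s$ and
\[
P^a_sU(t,x,\ell)=\E\big[e^{\zeta_s}U(t+s,x+W_s,\ell+\zeta_s)\big].
\]
This semigroup has the generator
\[
\cL^a=\partial_t+\tfrac12\sum_{i=1}^d(\partial_{x_i}+\lambda_i\partial_\ell)^2+\lambda\cdot\nabla_x+(\beta+\tfrac12|\lambda|^2)\partial_\ell+\beta.
\]
By dynamic programming \cite{K80}, $u(t,\xi)\ge P_s^{a_0}u(t,\xi)$ when $t+s\le T$.

\subsection{Non-concentration at the kink}

In the rest of this section we also assume the following.

\begin{itemize}
\item[(HG)] We have $g=G^+$ with $G=G_1-G_2$. Each $G_i$ is $L$-Lipschitz and bounded by $L$, and $G_i+\frac B2|\cdot|^2$ is convex, for some $B\ge1$.
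\end{itemize}

\noindent Then $g=g_1-G_2$, where $g_1=\max(G_1,G_2)$ has the same properties as the $G_i$.

Fix $\kappa>0$. The \emph{transversal set} $\cO_\kappa$ is the closed set of points $x\in\R^d$ such that either $G(x)\le-\kappa$, or there is a unit vector $e$ with
\begin{equation}\label{eq:trans}
e\cdot\big(\nabla G(x')+G(x)\lambda\big)\ge\kappa\quad\text{for all }(\beta,\lambda)\in A\text{ and a.e. }x'\text{ with }|x'-x|<\kappa.
\end{equation}
The payoff is called \emph{transversal} if $\cO_\kappa=\R^d$ for some $\kappa$. We do not assume this yet, and we set
\[
\varpi=\P(W_T\notin\cO_\kappa)^{1/2},\qquad \omega(r)=Br^2+\varpi r.
\]
Until the end of Section \ref{se:scheme}, constants depend only on $d,L,T,\kappa$ and on any parameter shown as a subscript. They never depend on $B$.

Let $\phi$ be a bounded function with two bounded derivatives, equal to $e^{-\ell}$ where $e^{-\ell}\le2L+1$ and at least $2L+1$ elsewhere. Then $\psi=\min(g,\phi)$. The two branches of this minimum meet where the Lipschitz function
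\[
M(x,\ell)=G(x)-\phi(\ell)
\]
vanishes. We first deal with the kinks of the payoff itself.

\begin{Lemma}\label{le:dc}
For $F\in\{G,g,g_1\}$, $r>0$ and $z\in\R^d$,
\[
\int\Big(D_F(x,r)+\big|\E[F(x+W_{r^2})]-F(x)\big|\Big)e^{-|x-z|^2/3T}\ud x\le CBr^2.
\]
\end{Lemma}

\begin{proof}
It is enough to treat $F\in\{G_1,G_2,g_1\}$. For a centred, square-integrable random vector $Z$, semiconvexity gives
\[
k(x):=\E[F(x+rZ)]-F(x)+\tfrac B2r^2\E|Z|^2\ge0.
\]
Move the translation onto the Gaussian weight and expand the weight to second order. This shows that the weighted integral of $k$ is at most $CBr^2\E|Z|^2$. Taking $Z$ Gaussian bounds the second term.

Now take $Z$ uniform on the ball of radius $2$. Subtract from $F+\frac B2|\cdot-x|^2$ a supporting affine function at $x$. The result is convex and non-negative, and its mean over the ball of centre $x$ and radius $2r$ is $k(x)$. By Jensen's inequality it is at most $2^dk(x)$ on the ball of radius $r$. Hence $D_F(x,r)\le2^dk(x)+Br^2/2$.
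\end{proof}

\begin{Proposition}[Non-concentration]\label{pr:nc}
Let $R_s=|M(\Xi_s)|+\dist(X_s,\cO_\kappa)$. For every starting point in $\cN$, every control $a$ and every $r>0$,
\[
\E\big[\Gamma_T\1_{\{R_T\le r\}}\big]\le C\Big(Br+\frac{\gap(a)}r\Big).
\]
\end{Proposition}

\begin{proof}
We may assume that $\cO_\kappa\ne\emptyset$ and $\gap(a)<\infty$. Let $(t,\xi)$ be the starting point. Set
\[
N_s=\Gamma_sG(X_s)-e^{-\ell},\qquad \pi(\tau,r)=\E\big[\Gamma_{T-\tau}\1_{\{R_{T-\tau}\le r\}}\big].
\]
Note that $\Gamma_s\psi(\Xi_s)=\Gamma_sg(X_s)-N_s^+$.

\smallskip\noindent
1. \emph{An upper bound from optimality.} Let $0<\tau\le T/2$ and $s=T-\tau$. Stopped at $s$, the control $a$ is admissible for the problem whose horizon is shorter by $\tau$. The value of that problem is $u(t+\tau,\xi)\le u(t,\xi)+C\tau$. Since $c\ge0$, it follows that
\begin{equation}\label{eq:short}
\E[\Gamma_s\psi(\Xi_s)]-\E[\Gamma_T\psi(\Xi_T)]\le C\tau+\gap(a).
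\end{equation}
The variable $\Gamma_T/\Gamma_s-1$ has conditional mean and conditional second moment $O(\tau)$. Thus, for $F\in\{G,g\}$,
\[
\big|\E_s[\Gamma_TF(X_T)]-\Gamma_sF(X_s)\big|\le\Gamma_s\big(|\E_s[F(X_T)]-F(X_s)|+C\tau\big).
\]
By Lemmata \ref{le:gauss} and \ref{le:dc}, the right-hand side has expectation at most $CB\tau$. Together with \eqref{eq:short}, this gives $\E[N_T^+-(\E_sN_T)^+]\le CB\tau+\gap(a)$, that is,
\begin{equation}\label{eq:jensen}
\E\big[\min(\E_s[N_T^+],\E_s[N_T^-])\big]\le CB\tau+\gap(a).
\end{equation}

\noindent
2. \emph{A lower bound from transversality.} Let $K\ge2$. We claim that there are $r_K\in(0,\sqrt{T/2}\,]$ and $c_K>0$ such that, for $\tau\le r_K^2$,
\begin{equation}\label{eq:both}
\E_s[N_T^\pm]\ge c_K\sqrt\tau\,\Gamma_s\quad\text{on }\{R_s\le K\sqrt\tau\}.
\end{equation}
We argue conditionally on $\cF_s$, on this event. Pick $x^*\in\cO_\kappa$ with $|x^*-X_s|\le K\sqrt\tau$. For small $\tau$ we have $N_s=\Gamma_sM(\Xi_s)$ and $G(x^*)>-\kappa$. So \eqref{eq:trans} holds at $x^*$ with some vector $e$.

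Let $n>0$, and let $\P^\pm$ be the measure under which $W$ has drift $\pm ne/\sqrt\tau$ on $[s,T]$. Write $W^\pm$ for the corresponding Brownian motion. For a constant $C_0=C_0(d,L)$, the event
\[
E^\pm=\Big\{|W^\pm_T-W^\pm_s|+\Big|\int_s^T\lambda_r\cdot\ud W_r^\pm\Big|\le C_0\sqrt\tau\Big\}
\]
has $\P^\pm$-probability at least $1/2$. By the Cauchy--Schwarz inequality, its $\P$-probability is at least $e^{-n^2}/4$. On $E^\pm$, with $\bar\lambda=\tau^{-1}\int_s^T\lambda_r\ud r$, expansion of $\Gamma_T/\Gamma_s$ yields
\[
\Big|\frac{N_T}{\Gamma_s}-\Big(G(X_s\pm n\sqrt\tau e)-G(X_s)\pm n\sqrt\tau\,G(x^*)\,\bar\lambda\cdot e\Big)\Big|\le(K+C_1)\sqrt\tau+C_{K,n}\tau,
\]
where $C_1=C_1(d,L)$. If $(K+n)\sqrt\tau<\kappa$, then \eqref{eq:trans} shows that the inner bracket has sign $\pm$ and modulus at least $n\kappa\sqrt\tau$. Choose $n=(K+C_1+2)/\kappa$, and then $r_K$ small. We obtain $\pm N_T\ge\sqrt\tau\,\Gamma_s$ on $E^\pm$, which proves \eqref{eq:both}.

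Combining \eqref{eq:jensen} and \eqref{eq:both}, we have
\begin{equation}\label{eq:diag}
\pi(r^2,Kr)\le C_K\big(Br+\gap(a)/r\big),\qquad r\le r_K.
\end{equation}

\noindent
3. \emph{Transfer to maturity.} Let $\Pi(r)=\sup\{\pi(\tau,r):0\le\tau\le r^2\wedge(T/2)\}$, so that $\Pi\le1$. Take $r\le r_K$ and $\tau\le r^2$. Since $R$ is a Lipschitz function of $\Xi$,
\[
\E_{T-r^2}\big[\Gamma_{T-\tau}|R_{T-\tau}-R_{T-r^2}|^2\big]\le Cr^2\,\Gamma_{T-r^2}.
\]
If $R_{T-\tau}\le r$ and $2^jKr<R_{T-r^2}\le2^{j+1}Kr$, the increment of $R$ has modulus at least $2^{j-1}Kr$. Chebyshev's inequality therefore gives
\[
\Pi(r)\le\pi(r^2,Kr)+C_2\sum_{j\ge0}(2^jK)^{-2}\,\Pi(2^{j+1}Kr),
\]
with $C_2$ independent of $K$. Fix $r_0>0$ and let $\Theta=\sup_{r\ge r_0}\Pi(r)/r<\infty$. By \eqref{eq:diag},
\[
\Theta\le r_K^{-1}+C_K\big(B+\gap(a)/r_0^2\big)+4C_2\Theta/K.
\]
Taking $K\ge8C_2$ bounds $\Theta$, and $\pi(0,r_0)\le r_0\Theta$ is the required estimate.
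\end{proof}

\begin{Corollary}[Stability]\label{co:stab}
For every $\varepsilon>0$, every starting point in $\cN$, every control $a$ and every $r>0$,
\[
\E[\Gamma_TD_\psi(\Xi_T,r)]\le\varepsilon\gap(a)+C_\varepsilon\,\omega(r).
\]
\end{Corollary}

\begin{proof}
Let $n$ exceed the Lipschitz constant of $M$. If $|M(\xi)|>nr$, then $\psi$ coincides with $g$ or with $\phi$ on the whole ball of centre $\xi$ and radius $r$. Hence
\[
D_\psi(\Xi_T,r)\le D_g(X_T,r)+Cr^2+Cr\1_{\{R_T\le nr\}}+Cr\1_{\{X_T\notin\cO_\kappa\}}.
\]
Lemma \ref{le:gauss} and the Cauchy--Schwarz inequality give $\E[\Gamma_T\1_{\{X_T\notin\cO_\kappa\}}]\le C\varpi$. By Lemmata \ref{le:gauss} and \ref{le:dc} and Proposition \ref{pr:nc}, the expectation in the statement is at most $C(nBr^2+\gap(a)/n+\varpi r)$. It remains to take $n$ large.
\end{proof}

\begin{Proposition}[Regularity]\label{pr:reg}
For $(t,\xi)\in\cN'$ and $z\in\R^{d+1}$, we have $|\square_zu(t,\xi)|\le C\omega(|z|)$.
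\end{Proposition}

\begin{proof}
1. Let $(t,\xi)\in\cN$. Using the same control from $\xi$ and from $\xi\pm z$, we get
\[
\square_zu(t,\xi)\ge-4\E[\Gamma_TD_\psi(\Xi_T,|z|)]-2\gap(a).
\]
Letting $\gap(a)\to0$ in Corollary \ref{co:stab} gives
\begin{equation}\label{eq:semi}
\square_zu(t,\xi)\ge-C_3\,\omega(|z|)\quad\text{on }\cN.
\end{equation}

\noindent
2. For the upper bound, let $(t,\xi)\in\cN'$. As $u$ is bounded, we may assume that $r=|z|\le1$. The minimiser in Lemma \ref{le:dual} satisfies $(1-p)e^{-\ell}\le L$, so $u$ is semiconcave in $\ell$ with constant $C$. Moreover,
\[
P^{a_0}_{r^2}u(t-r^2,\xi)\le u(t-r^2,\xi)\le u(t,\xi)+Cr^2.
\]
Since $u(t,\cdot)$ is bounded and Lipschitz, removing the weight and the drift from $P_{r^2}^{a_0}$ costs $O(r^2)$. Let $(Z,Z')$ be a standard Gaussian vector in $\R^d\times\R$, and set $V=(Z,\lambda_0\cdot Z+Z')$. The last two facts and the semiconcavity give $\E[\square_{rV}u(t,\xi)]\le Cr^2$.

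The function $z'\mapsto\square_{z'}u(t,\xi)+C_3\omega(|z'|)$ is non-negative by \eqref{eq:semi}, and $V$ is non-degenerate. So the mean of this function over $\{|z'|\le2r\}$ is at most $C\omega(r)$. Finally, omitting $t$,
\[
2\,\square_zu(\xi)=\square_{z+z'}u(\xi)+\square_{z-z'}u(\xi)-\square_{z'}u(\xi+z)-\square_{z'}u(\xi-z).
\]
Average this identity over $|z'|\le r$ and apply \eqref{eq:semi} to the last two terms.
\end{proof}

\section{A fully discrete monotone scheme}\label{se:scheme}

\subsection{Scheme definition and convergence result}

Let $h=T/N$ and $\delta>0$. Let $\epsilon$ have $d$ independent coordinates, each equal to $\pm\sqrt3$ with probability $1/6$ and to $0$ with probability $2/3$. Its moments are those of a standard Gaussian vector up to order five. For $a\in A$, put $\zeta^a=\sqrt h\,\lambda\cdot\epsilon+(\beta-|\lambda|^2/2)h$ and
\[
S^aU(t,x,\ell)=\E\big[e^{\zeta^a}U(t+h,x+\sqrt h\,\epsilon,\ell+\zeta^a)\big].
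\]
This is a sum of $3^d$ terms with positive weights. The total weight is at most one, because the even moments of each coordinate of $\epsilon$ do not exceed the Gaussian ones.

Let $\cI_\delta$ denote linear interpolation in $\ell$ from the grid $\delta\Z$. On the lattice $h\Z\times\sqrt{3h}\,\Z^d\times\delta\Z$, the algorithm reads as follows.
\begin{enumerate}
\item Initialisation: $u_{h,\delta}(t,\cdot)=\psi$ for $t\ge T$.
\item Backward step: for $t\le T-h$,
\begin{equation}\label{eq:scheme}
u_{h,\delta}(t,\xi)=\sup_{a\in A}\big\{S^a\cI_\delta u_{h,\delta}(t,\xi)-hc(a)\big\}.
\end{equation}
\item Inversion: $v_{h,\delta}(p)=\sup_{\ell\in\delta\Z}\{u_{h,\delta}(0,0,\ell)-(1-p)e^{-\ell}\}$.
\end{enumerate}
We write $u_h$ and $v_h$ for the same quantities when $\ell$ ranges over $\R$ and no interpolation is made. All these functions take values in $[0,L]$. The main result of the paper is the following.

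\begin{Theorem}\label{th:main}
Assume (H) and let $0<\delta\le h^{3/2}$.
\begin{enumerate}
\item[(i)] There is a constant $C=C(d,L,T)$ such that
\[
\sup_{p\in[0,1]}|v_{h,\delta}(p)-v(p)|\le C\sqrt h.
\]
\item[(ii)] If (HG) also holds, then for every $\kappa>0$ there is a constant $C=C(d,L,T,\kappa)$ such that
\[
\sup_{p\in[0,1]}|v_{h,\delta}(p)-v(p)|\le C\Big(Bh+\sqrt{h\,\P(W_T\notin\cO_\kappa)}\Big).
\]
In particular, the error is $O(h)$ if the payoff is transversal.
\end{enumerate}
The same bounds hold for $v_h$.
\end{Theorem}

\begin{Remark}
Let $X_k$ be the random walk with steps $\sqrt h\,\epsilon$, and let $\Gamma_k$ be the product of the first $k$ weights $e^{\zeta^a}$. Backward induction gives
\begin{equation}\label{eq:disc}
u_h(0,0,\ell)=\sup_{a}\E\Big[\min(\Gamma_Ng(X_N),e^{-\ell})-h\sum_{k<N}\Gamma_kc(a_k)\Big],
\end{equation}
the supremum being over adapted controls. As $\E[\Gamma_N^2]\le C$, restricting the inversion to $|\ell|\le\log N$ costs $O(h)$. A uniform perturbation of the control by $h$ changes each $\Gamma_k$ by $O(h)$ in $L^1$. So, if $c$ is bounded on $A$, replacing the graph of $c$ by a finite $h$-net of it also costs $O(h)$. The algorithm is then finite. In Example \ref{ex:rates}, $A$ is a segment on which $c=0$.
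\end{Remark}

\subsection{Proof of Theorem \ref{th:main}}

We begin with the interpolation error.

\begin{Lemma}\label{le:interp}
We have $|v_{h,\delta}-v_h|\le L\delta\sqrt{N+1}$ on $[0,1]$.
\end{Lemma}

\begin{proof}
The function $\psi$ is $L$-Lipschitz in $\ell$. Linear interpolation averages over a centred perturbation of variance at most $\delta^2$. By induction and Jensen's inequality,
\[
|u_{h,\delta}(T-kh,x,\ell)-u_h(T-kh,x,\ell')|\le L\sqrt{(\ell-\ell')^2+k\delta^2}
\]
for $\ell\in\delta\Z$ and $\ell'\in\R$. For one inequality of the lemma take $\ell'=\ell$. For the other, let $\ell$ be the first grid point above $\ell'$.
\end{proof}

The next lemma takes the place of the usual consistency estimate. It is proved in the appendix.

\begin{Lemma}[Consistency]\label{le:kernel}
There are constants $h_0$ and $C$, depending only on $d,L,T$, with the following property. For $h\le h_0$ there is a probability density $\rho$ on $\R^{d+2}$, even in $\xi$, such that
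\begin{equation}\label{eq:rho}
C^{-1}\le h^{-3/2}(\sqrt h+\|\eta\|)^{d+6}\rho(\eta)\le C.
\end{equation}
For each $a\in A$ there are functions $\mu^a$ and $\nu^a$, lying between $\rho/2$ and $2\rho$ and of mass at most $1+Ch$, such that for every bounded Borel function $U$,
\begin{align}
|(S^a-I)\rho U-h\cL^a\mu^aU|&\le Ch^3|U|_\infty,\label{eq:k1}\\
|h\cL^a\rho U-\nu^a(S^a-I)U|&\le Ch^3|U|_\infty.\label{eq:k2}
\end{align}
The three kernels are smooth, with integrable derivatives of all orders.
\end{Lemma}

We now assume (HG) and set $e_h=\omega(\sqrt h)=Bh+\varpi\sqrt h$. We may suppose that $h$ is small and that $Bh\le1$, since otherwise the theorem is trivial. By \eqref{eq:rho},
\begin{equation}\label{eq:tail}
\rho(\{\|\eta\|>r\})\le C(\sqrt h/r)^3,\qquad\int\|\eta\|^2\rho(\eta)\ud\eta\le Ch.
\end{equation}
Also, $\rho$ is \emph{slowly varying}: it changes by at most a constant factor under shifts with $\|\eta\|\le\sqrt h$.

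Let $\cI$ be multilinear interpolation in $(t,x)$ from $h\Z\times\sqrt{3h}\,\Z^d$. It commutes with $S^a$. The kernels $\rho$ and, at the origin, $\rho\cI$ are symmetric in $\xi$ and satisfy \eqref{eq:tail}. So Proposition \ref{pr:reg} and the Lipschitz continuity in time give
\begin{equation}\label{eq:avg}
|\rho u-u|\le Ce_h\ \text{ on }\cN',\qquad|\rho\cI u-u|(0,0,\ell)\le Ce_h.
\end{equation}

Two error terms arise near maturity. The first comes from averaging $\psi$. The second comes from the mass that $\rho$ puts beyond $T$. They are controlled by
\[
\mathfrak b(\xi)=h+\sum_{j\ge0}8^{-j}D_\psi(\xi,2^j\sqrt h),\qquad
\mathfrak s=\rho\big(\1_{\{t>T-h\}}m\big),
\]
where $m(x)=B+h^{-1}D_{g_1}(x,2\sqrt{3dh})$. Both functions are non-negative, bounded, Lipschitz and slowly varying.

\begin{Lemma}\label{le:cost}
For every $\varepsilon>0$, every starting point $(t,\xi)\in\cN$ and every control $a$,
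\[
\E\Big[\Gamma_T\mathfrak b(\Xi_T)+\int_t^T\Gamma_s\mathfrak s(s,X_s)\ud s\Big]\le\varepsilon\gap(a)+C_\varepsilon e_h.
\]
\end{Lemma}

\begin{proof}
For $\mathfrak b$, sum Corollary \ref{co:stab} over $j$, using $\omega(2^jr)\le4^j\omega(r)$. For $s\ge T/2$, Lemmata \ref{le:gauss} and \ref{le:dc} give
\[
\E[\Gamma_s\mathfrak s(s,X_s)]\le CB\,\rho(\{t'>T-h-s\}).
\]
The integral of the right-hand side over $s\le T$ is at most $CBh$, by \eqref{eq:tail}. For $s\le T/2$, the bound $m\le B+Ch^{-1/2}$ and \eqref{eq:tail} give $\mathfrak s\le CBh$.
\end{proof}

\begin{Lemma}[Terminal condition]\label{le:term}
At time $T$ we have $\rho u\ge\psi-C\mathfrak b$ and $\rho\cI u_h\ge\psi-C\mathfrak b$.
\end{Lemma}

\begin{proof}
1. Let $Q$ be a positive measure on $\R^{d+1}$ such that
\begin{equation}\label{eq:Q}
|Q(\R^{d+1})-1|+\Big|\int z\,Q(\mathrm dz)\Big|\le Ch,\qquad Q(\{|z|>r\})\le C(\sqrt h/r)^3.
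\end{equation}
We claim that $|\int\psi(\xi+z)Q(\mathrm dz)-\psi(\xi)|\le C\mathfrak b(\xi)$. Let $\alpha_j$ be an affine function attaining $D_j=D_\psi(\xi,2^j\sqrt h)$. Comparing consecutive $\alpha_i$ gives
\[
|\psi(\xi+z)-\alpha_0(z)|\le C\sum_{i\le j}2^{j-i}D_i\quad\text{for }|z|\le2^j\sqrt h.
\]
Summing over dyadic shells, the $Q$-integral of the left-hand side is at most $C\sum_i8^{-i}D_i$. The coefficients of $\alpha_0$ are bounded, because $\psi$ is bounded and Lipschitz. Thus $|\int\alpha_0\ud Q-\psi(\xi)|\le Ch+D_0$, and the claim follows.

\smallskip\noindent
2. We have $u(T-\tau,\cdot)\ge P_\tau^{a_0}\psi$ and $u_h(T-kh,\cdot)\ge(S^{a_0})^k\psi$. Insert these bounds, and discard the times before $T-1$, whose contribution is non-negative. Each of the two quantities in the lemma is then at least $\int\psi(\xi+z)Q(\mathrm dz)$ for a positive measure $Q$.

We check \eqref{eq:Q}. Given the time lag, the spatial lag under $\rho$ is centred. The rounding made by $\cI$ is centred and of size $O(\sqrt h)$. Following $a_0$ for a time $\tau\le1$ adds a kernel of mass $1+O(\tau)$, with first moment vector $O(\tau)$ and fourth moment $O(\tau^2)$. Integrating over $\tau$ with \eqref{eq:tail} proves \eqref{eq:Q}; for the tail we use $\int\min(1,(|t|+h)^2/r^4)\rho\ud\eta\le C(\sqrt h/r)^3$.
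\end{proof}

\begin{Proposition}[Upper bound]\label{pr:up}
At the lattice points of $\cN'$, we have $u_h\le u+Ce_h$.
\end{Proposition}

\begin{proof}
1. Let $K_0$ be a constant to be chosen. For $t\le T$ set
\[
U(t,\xi)=\sup_a\Big\{J(t,\xi,a)+K_0\E\Big[\Gamma_T\mathfrak b(\Xi_T)+\int_t^T\Gamma_s\mathfrak s(s,X_s)\ud s\Big]\Big\},
\]
and set $U=\psi$ for $t>T$. Then $0\le U\le C(1+K_0)$, since $\int_{-\infty}^T|\mathfrak s(s,\cdot)|_\infty\ud s\le Ch|m|_\infty\le C$.

Dynamic programming with a constant control gives $\cL^aU\le c(a)-K_0\mathfrak s$ on $\{t<T\}$, in the sense of distributions. The jump of $U$ at $T$ is downward. For $t>T$, note that $\psi-g_1=\min(-G_2,\phi-g_1)$ is semiconcave with constant $CB$. So $\cL^a\psi\le C\mathfrak m$, where $\mathfrak m=\Delta g_1+(d+1)B$ is a measure satisfying $\mathfrak m\ge B$. Altogether,
\begin{equation}\label{eq:super}
\cL^aU\le c(a)-K_0\mathfrak s\1_{\{t<T\}}+C\mathfrak m\1_{\{t>T\}}\quad\text{on }\R^{d+2}.
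\end{equation}

\noindent
2. Let $\varphi$ be a standard mollifier in $x$ of radius $\sqrt h$. The kernel $\Delta\varphi$ annihilates affine functions, so $\varphi*\mathfrak m\le Cm$. Slow variation gives $\rho\le C\rho*\varphi$, and therefore $\rho(\mathfrak m\1_{\{t>T\}})\le C\mathfrak s$. It also gives $\rho(\mathfrak s\1_{\{t<T\}})\ge\mathfrak s/C$ at all times $t\le T$.

Apply the positive kernel $\mu^a$ to \eqref{eq:super} and use \eqref{eq:k1}. For $K_0$ large enough, we obtain
\begin{equation}\label{eq:dsuper}
(S^a-I)\rho U\le h(1+C_4h)c(a)+Ch^3\qquad(t\le T,\ a\in A).
\end{equation}
Next, a nearly optimal control for $u$ started less than $h/C$ before $T$ moves $\Xi$ by at most $\sqrt h$ with probability at least $1/2$. So $U\ge u+K_0\mathfrak b/C$ at those times, while $U\ge u$ everywhere. By Lemma \ref{le:term}, increasing $K_0$ if necessary, we get $\rho U(T,\cdot)\ge\psi$. This fixes $K_0$ independently of $h$ and $B$.

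\smallskip\noindent
3. By \eqref{eq:dsuper}, the function $\rho U/(1+C_4h)$ is a supersolution of the scheme up to $Ch^3$ per step. Its terminal value is at least $\psi-Ch$. Backward induction gives $u_h\le\rho U+Ch$ at lattice times in $[-T,T]$. Lemma \ref{le:cost} with $\varepsilon=1/K_0$ gives $U\le u+Ce_h$ on $\cN$. By \eqref{eq:tail}, $\rho U\le\rho u+Ce_h$ on $\cN'$, and we conclude with \eqref{eq:avg}.
\end{proof}

\begin{Proposition}[Lower bound]\label{pr:low}
For every $\ell\in\R$,
\[
\frac1{2\sqrt h}\int_{\ell-\sqrt h}^{\ell+\sqrt h}u_h(0,0,\ell')\ud\ell'\ge u(0,0,\ell)-Ce_h.
\]
\end{Proposition}

\begin{proof}
1. At lattice times $t\le T-h$, the scheme gives $(S^a-I)u_h\le hc(a)$. At later lattice times $u_h=\psi$. As $\psi$ is bounded and Lipschitz and $\psi-g_1$ is semiconcave,
\[
(S^a-I)\psi\le\E[g_1(x+\sqrt h\,\epsilon)]-g_1(x)+CBh\le2D_{g_1}(x,\sqrt{3dh})+CBh.
\]
Hence $(S^a-I)\cI u_h\le hc(a)+Chm\1_{\{t>T-h\}}$ on $\R^{d+2}$. By \eqref{eq:k2}, the smooth function $\Phi=\rho\cI u_h$ satisfies
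\[
\cL^a\Phi\le(1+Ch)c(a)+C\mathfrak s+Ch^2\qquad(a\in A).
\]
Take a control started from $(0,0,\ell)$ with $\gap(a)\le1$. Its expected running cost is at most $L+1$. It\^o's formula for $\Gamma_s\Phi(s,\Xi_s)$, together with Lemmata \ref{le:term} and \ref{le:cost}, gives $J\le\Phi(0,0,\ell)+\gap(a)+Ce_h$. Letting $\gap(a)\to0$, we obtain
\begin{equation}\label{eq:lowavg}
u(0,0,\ell)\le\rho\cI u_h(0,0,\ell)+Ce_h.
\end{equation}

\noindent
2. It remains to remove the average in $(t,x)$. By Proposition \ref{pr:up}, the bounded function $F=u-u_h+Ce_h$ is non-negative at the lattice points of $\cN'$. By \eqref{eq:avg} and \eqref{eq:lowavg}, $\rho\cI F(0,0,\ell)\le Ce_h$. The probability measure defining this average puts mass $O(h^{3/2})$ outside $\cN'$. By \eqref{eq:rho}, it dominates $C^{-1}$ times the uniform law on $\{(0,0)\}\times[\ell-\sqrt h,\ell+\sqrt h]$. So the mean of $F$ on this segment is at most $Ce_h$. By Proposition \ref{pr:reg}, the mean of $u$ on the segment is at least $u(0,0,\ell)-Ce_h$.
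\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{le:interp}, it is enough to consider $v_h$.

(ii) Proposition \ref{pr:up} and Lemma \ref{le:dual} give $v_h\le v+Ce_h$. Since a supremum dominates an average, Proposition \ref{pr:low} gives, for every $\ell$,
\[
v_h(p)\ge u(0,0,\ell)-(1-p)e^{-\ell}(1+Ch)-Ce_h.
\]
In the formula for $v(p)$ in Lemma \ref{le:dual}, only those $\ell$ with $(1-p)e^{-\ell}\le L+1$ matter. Hence $v_h\ge v-Ce_h$.

(i) Mollify $g$ at scale $\sqrt h$. This changes $\psi$, and therefore $v$ and $v_h$, by at most $L\sqrt h$. The new payoff satisfies (HG) with $G_2=0$ and $B=1+Ch^{-1/2}$. Apply (ii) with $\kappa=1$.
\end{proof}

\section{Examples and optimality of the rates}\label{se:ex}

\subsection{Different borrowing and lending rates}

In Example \ref{ex:rates}, let $\pi_\varrho=\1^\top(\sigma\sigma^\top)^{-1}(b-\varrho\1)$. This is the total weight of the risky assets in Merton's growth-optimal portfolio at interest rate $\varrho$. It decreases with $\varrho$.

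\begin{Corollary}
In the market of Example \ref{ex:rates}, consider the basket put with payoff $(K-\sum_iS^i_T)^+$, where $K>0$. If $\pi_R>0$ and $\delta\le h^{3/2}$, then $\sup_p|v_{h,\delta}(p)-v(p)|=O(h)$. For $d=1$ the condition reads $b>R$.
\end{Corollary}

\begin{proof}
Write $\sum_iS_T^i=F(W_T)$, where $F(x)=\sum_is_ie^{(\sigma x)_i}$ with $s_i>0$. Take $G=\max(K-F,-K)$. After a smooth truncation of $F$ above $2K$, this is a maximum of two bounded functions with two bounded derivatives. So (HG) holds with $G_2=0$.

Let $e=-\sigma^{-1}\1/|\sigma^{-1}\1|$ and $\lambda=-\sigma^{-1}(b-\varrho\1)$ with $\varrho\in[r,R]$. For small $\kappa$, if $G(x)>-\kappa$ and $|x'-x|<\kappa$, then
\[
|\sigma^{-1}\1|\;e\cdot(\nabla G(x')+G(x)\lambda)=F(x')+(K-F(x))\pi_\varrho\ge K\min(1,\pi_R)-C\kappa,
\]
with $C$ independent of $\kappa$. Hence the payoff is transversal.
\end{proof}

\begin{Remark}
The non-linear test case of \cite[Section 4]{BCR} has $K=30$, and its driver corresponds to $\pi_R=-1/2$. Transversality then fails where $S_T\le10$, and we do not obtain order one. The computation above shows that $\cO_\kappa$ contains the region $\{S_T\ge11\}$ for small $\kappa$. For $S_0=30$, the probability in Theorem \ref{th:main}(ii) is then below $10^{-4}$.
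\end{Remark}

\subsection{Lower bounds on the error}

\begin{Proposition}
Let $d=T=1$. There is $c_0>0$ such that the following holds for all small $h$.
\begin{enumerate}
\item[(i)] For $f(y,z)=z$ and the transversal payoff $g=1$, we have $\sup_p|v_h(p)-v(p)|\ge c_0h$.
\item[(ii)] For $f(y,z)=|z|$ and the smooth payoff $g(x)=1/(2+\cos x)$, we have $v(\frac12)-v_h(\frac12)\ge c_0\sqrt h$. The same holds for $v_{h,\delta}$ with $\delta\le h^{3/2}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $\mathsf N$ be the standard normal distribution function. By \cite{FL99}, $v(p)=\mathsf N(\mathsf N^{-1}(p)-1)$, so $v''>0$ near $1/2$. By \eqref{eq:disc}, $v_h'$ is the quantile function of $e^{X_N-1/2}$. Thus $v_h$ is affine on an interval centred at $1/2$ whose length is $\P(X_N=0)\ge\sqrt h/C$. This gives the bound.

(ii) 1. Let $H(t,x)=2+e^{-(1-t)/2}\cos x$. Since $|\partial_xH|\le H$, the martingale $\Gamma_t=H(t,W_t)/H(0,0)$ comes from an admissible control with zero cost. Moreover $\Gamma_1g(W_1)=1/H(0,0)$. Hence
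\[
v(\tfrac12)\ge\frac1{2H(0,0)}\ge\frac16.
\]
On the lattice, set $H_k=2+\vartheta^{N-k}\cos X_k$, where $\vartheta=\E[\cos(\sqrt h\,\epsilon)]$. This is a martingale, and $H_0=H(0,0)+O(h^2)$. The variable $P=H_N/(2H_0)$ has mean $1/2$ and lies in $[1/6,3/4]$. So $y^+\ge Py+|y|/6$ for all real $y$. For every $q>0$ and every control, it follows that
\begin{equation}\label{eq:ex}
\E[\min(\Gamma_Ng(X_N),q)]-\frac q2\le\frac1{2H_0}-\frac1{18}\E|\Gamma_N-qH_N|.
\end{equation}
By \eqref{eq:disc}, $v_h(\frac12)$ is the supremum of the left-hand side. For $q\le1/4$, that side is at most $1/8$.

\smallskip\noindent
2. Let $q\ge1/4$. Normalise the weights to have conditional mean one. This changes $\Gamma_N$ by $O(h^2)$ in $L^1$ and makes $\Upsilon=\Gamma-qH$ a martingale. Consider the second difference of $\Upsilon_{k+1}$ over the three values of the next step. The contribution of $\Gamma_{k+1}$ is non-negative, by convexity of the exponential. That of $-qH_{k+1}$ is at least $h/C$ when $|X_k|\le1$. On this event, therefore, $|\Upsilon_{k+1}-\Upsilon_k|\ge h/(4C)$ with conditional probability at least $1/6$.

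For $k\le N/2$ we have $\P(|X_k|\le1)\ge1/2$. So the number of such increments has mean at least $N/24$, and it is at least $N/48$ with probability at least $1/48$. Burkholder's weak-type inequality \cite{Bu73} states that
\[
y\,\P\Big(\sum_k|\Upsilon_{k+1}-\Upsilon_k|^2>y^2\Big)\le3\,\E|\Upsilon_N|\qquad(y>0).
\]
It gives $\E|\Upsilon_N|\ge\sqrt h/C'$, uniformly in $q$ and in the control. We conclude by \eqref{eq:ex} and Lemma \ref{le:interp}.
\end{proof}

\section{Conclusions}

For convex drivers $f(y,z)$ in the Black--Scholes model, an explicit monotone scheme computes the whole curve $p\mapsto v(p)$ with order $1/2$ for bounded Lipschitz payoffs. The order is one for transversal payoffs satisfying (HG). In that case the unbounded controls and the kinks of the driver do not reduce the rate below that of the same scheme in a linear market.

Convexity is what makes the dual problem a control problem, and constant coefficients allow one kernel to serve for every control. We do not know whether order one can be reached without these assumptions, or by another scheme when transversality fails. The paper contains no numerical experiments.

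\section{Appendix}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{le:kernel}]
We drop the superscript $a$. All the bounds below are uniform in $a\in A$.

\smallskip\noindent
1. \emph{Factorisation.} Set $E=S-P_h$ and
\[
\mathsf J=\frac1h\int_0^hP_s\ud s-\frac1h\int_0^TP_sE\ud s.
\]
Since $\cL\int_0^\tau P_s\ud s=P_\tau-I$, we have
\begin{equation}\label{eq:fact}
S-I=h\cL\mathsf J+P_TE.
\end{equation}
The signed measure $E$ has total mass $O(h^3)$, so $\mathsf J$ has total mass $1+O(h)$.

For the rest of the proof we measure $t$ in units of $h$, and $\xi$ in units of $\sqrt h$. All these measures are then carried by
\[
\big\{0\le t\le N+1,\ \ \ell=\lambda\cdot x+\sqrt h\,(\beta-|\lambda|^2/2)\,t\big\}.
\]
On this set $\|\eta\|\le C(\sqrt t+|x|)$. Their exponential weight is $e^{\sqrt h\ell}$, which is at most $\exp(C|x|/\sqrt{1+t})$.

Let $\gamma_s$ be the Gaussian density with covariance $sI$, and let $Z$ be a standard Gaussian vector. Apart from the weight, the measure $P_{sh}E$ sits at $t=s+1$ and has density $\E[\gamma_s(x-\epsilon)-\gamma_s(x-Z)]$ in $x$. The moments of $\epsilon$ and $Z$ agree up to order five. For $s\ge1$, Taylor's formula therefore bounds this density by $Cs^{-3-d/2}e^{-|x|^2/8s}$. In particular, $P_TE$ has total variation at most $Ch^3$. Moreover, $\mathsf J=\mathsf J_0+\mathsf J_1$, where:
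\begin{itemize}
\item $|\mathsf J_0|$ is carried by $\{t\le2\}$ and has bounded moments of every order;
\item $\mathsf J_1$ has a density with respect to $\mathrm dt\ud x$ that is bounded by $C(1+\|\eta\|)^{-d-6}$.
\end{itemize}
It follows that $\int(1+\|\eta\|)^2|\mathsf J|(\mathrm d\eta)\le C$.

\smallskip\noindent
2. \emph{The kernel.} Let $\theta(\eta)=(1+\|\eta\|)^{-d-6}$. This function is integrable on $\R^{d+2}$ and satisfies $\theta*\theta\le C\theta$. Convolve it with a non-zero, non-negative Schwartz function which is even in $\xi$ and has a compactly supported Fourier transform. After normalisation we obtain a probability density $\bar\rho$, comparable to $\theta$, whose Fourier transform has compact support. Choose a Schwartz function $\chi$ whose Fourier transform equals one on this support.

For $n\ge1$, write $F_n(t,\xi)=n^{-d-3}F(t/n^2,\xi/n)$, and put $\rho=\bar\rho_n$. Then $\chi_n*\rho=\rho$. Let $\mathsf H=\chi_n-\mathsf J*\chi_n$. We claim that, for $h\le1/n$,
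\begin{equation}\label{eq:H}
|\mathsf H|\le\frac Cn\,\theta_n,\qquad\text{with $C$ independent of $n$.}
\end{equation}
Fix $\eta$ and set $\Lambda=n+\|\eta\|$, so that $\theta_n(\eta)=n^3\Lambda^{-d-6}$. Up to a term $O(h)\theta_n(\eta)$, the value $\mathsf H(\eta)$ equals
\[
\int\big(\chi_n(\eta)-\chi_n(\eta-\eta')\big)\mathsf J(\mathrm d\eta').
\]
On $\{\|\eta'\|\le\Lambda/2\}$, the mean value theorem bounds the integrand by $Cn^{-1}(1+\|\eta'\|)^2\theta_n(\eta)$, which is enough. The complement has $|\mathsf J|$-measure at most $Cn^{-2}$, and this takes care of the term $\chi_n(\eta)$ there. For the term $\chi_n(\eta-\eta')$, the contribution of $\mathsf J_0$ is at most $Cn^{-d-3}\Lambda^{-d-6}$. That of $\mathsf J_1$ is at most
\[
C\Lambda^{-d-6}\int\sup_\ell|\chi_n(t,x,\ell)|\ud t\ud x\le Cn^{-1}\Lambda^{-d-6}.
\]
This proves \eqref{eq:H}.

\smallskip\noindent
3. \emph{Inversion.} Fix $n$ so large that $|\mathsf H|*\rho\le\rho/3$, and let $h_0=1/n$. As in the classical proof of Wiener's lemma, we invert $\mathsf J$ near the zero frequency by a Neumann series. Set
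\[
\mu=\mathsf J*\rho=\rho-\mathsf H*\rho,\qquad\nu=\sum_{j\ge0}\mathsf H^{*j}*\rho.
\]
Then $|\mu-\rho|\le\rho/3$ and $|\nu-\rho|\le\rho/2$. Since $\chi_n*\nu=\nu$, we have $\mathsf J*\nu=\nu-\mathsf H*\nu=\rho$. The masses of $\mu$ and $\nu$ are therefore $1+O(h)$. Each of the three kernels is unchanged by convolution with $\chi_n$, which gives the smoothness. Composing \eqref{eq:fact} with $\rho$ yields \eqref{eq:k1}, and composing it with $\nu$ yields \eqref{eq:k2}. Returning to the original units gives \eqref{eq:rho}.
\end{proof}

\subsection{Representation and density results}

\begin{proof}[Proof of Lemma \ref{le:dual}]
For a convex Lipschitz driver and a bounded claim $\mathcal X$ depending on the increments of $W$ on $[t,T]$, the dual representation of \cite{EPQ97} reads
\[
\cE_t[\mathcal X]=\sup_a\E\Big[\Gamma_T\mathcal X-\int_t^T\Gamma_sc(a_s)\ud s\Big].
\]
We may restrict to controls of finite cost. A convex combination of two processes $\Gamma$ is again of this form, and its control is the corresponding $\Gamma$-weighted average of the two controls. By convexity of $c$, its cost is at most the combination of the costs. Consider
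\[
\E\Big[\Gamma_Tg(X_T)P+e^{-\ell}(1-P)-\int_t^T\Gamma_sc(a_s)\ud s\Big].
\]
This is concave in $\Gamma$. It is affine and weakly continuous in $P$ on the weakly compact convex set $\{0\le P\le1\}\subset L^2$. The minimax theorem \cite{Fan53} lets us exchange the infimum over $P$ with the supremum over $\Gamma$, which gives the first formula. The function $v(t,x,\cdot)$ is convex, non-negative and lower semicontinuous, and it vanishes at $0$. It is thus non-decreasing, and the second formula follows by Fenchel duality.

Let $\tau=T-t$. By Brownian scaling, \eqref{eq:v} is a problem on $[0,1]$ with terminal value $g(x+\sqrt\tau\,W_1)P$ and driver $\tau f(y,z/\sqrt\tau)$. On compact subsets of $(0,\infty)$, this driver is Lipschitz in $\tau$ with constant $C(|y|+|z|)$. The $L^2$ stability estimate for BSDEs \cite{EPQ97} shows that $v$ is Lipschitz in $\tau$ there, uniformly in $(x,p)$. By the first formula, so is $u$.
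\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gauss}]
Shift time so that the process starts at $0$, and let $\tau\in[T/4,5T/4]$ be the elapsed time. Conditionally on $W_\tau=z$,
\[
\ud W_r=\ud\widetilde W_r+\Big(\frac z\tau-\frac{\mathsf b_r}{\tau-r}\Big)\ud r,
\]
where $\widetilde W$ is a Brownian motion and $\mathsf b$ is a Brownian bridge from $0$ to $0$. Hence
\[
\Gamma_\tau\le\exp\Big(\int_0^\tau\lambda_r\cdot\ud\widetilde W_r+L|z|+L\int_0^\tau\frac{|\mathsf b_r|}{\tau-r}\ud r\Big).
\]
The last integral has exponential moments of all orders, by Jensen's inequality with the weight $(\tau-r)^{-1/2}$. The Cauchy--Schwarz inequality then gives $\E[\Gamma_\tau\mid W_\tau=z]\le Ce^{L|z|}$. Multiply by the density of $W_\tau$, and use $2\tau<3T$ and $|x|\le2$.
\end{proof}

\end{document}
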